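# The integrality gap of robust mediated trade

Claude

*Autonomous unpublished manuscript*

**Abstract** An intermediary arranges the trade of an indivisible good between a seller and a buyer with valuations in $\{1,\dots,m\}$. The mechanism must be dominant strategy incentive compatible and ex-post individually rational, and it may never run a deficit. Deterministic mechanisms are the solutions of an integer program, and randomized mechanisms are those of its linear relaxation. The integrality gap over independent priors is shown to be $(2+o(1))\ln m/\ln\ln m$ for each of four objectives: the intermediary's surplus, the proceeds from trade, the gains from trade, and the traders' total utility. The upper bound comes from reading the no-deficit constraint as a Quicksort recurrence. This reading shows that the trade probabilities of any feasible mechanism are dominated, up to the same factor, by those of a single lottery over posted prices. For independent priors with full support and monotone hazard rates, a posted price is shown to maximize the proceeds, and the gap for the other three objectives is at most $11/2$.

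**Keywords** Mechanism design · Bilateral trade · Robustness · Integrality gap · Posted prices · Quicksort

## 1 Introduction and background

An intermediary who brings a seller and a buyer together may keep part of the buyer's payment, but often cannot contribute money of his/her own. A mechanism for this situation is called robust if truthful reporting is a dominant strategy (DIC) and no trader ever loses by taking part (ex-post individual rationality, EIR). When types are continuous and the intermediary keeps nothing, robust mechanisms are essentially lotteries over posted prices (Hagerty and Rogerson 1987; Čopič and Ponsatí 2016).

Pınar (2018) examined these questions on the type space $\{1,\dots,m\}$ with polyhedral tools. He showed that the monotone trading rules whose threshold payments balance exactly form a simplex, and that its non-zero vertices are the posted prices. He then formulated the problem of a surplus maximizing intermediary as an integer program, and passed to a program with an integral linear relaxation. The latter program no longer requires the buyer's payment to cover the seller's receipt at every pair of types. Integrality is lost when that requirement is kept, as an example with $m=4$ will show. The present paper asks how large the resulting integrality gap is. In economic terms, how much can an intermediary who never runs a deficit gain by randomizing?

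The closest earlier work concerns the gains from trade and the traders' utility. Drexl and Kleiner (2015) proved that a posted price maximizes the traders' utility among deterministic mechanisms. Schwartz and Wen (2018) gave a deficit-free mechanism with larger gains from trade than any posted price. Recently, Babaioff et al. (2026) proved that the advantage of randomized deficit-free mechanisms over posted prices is unbounded, even for the traders' utility under independent priors. To our knowledge, the growth rate of this advantage has not been determined, and the gap has not been studied for the intermediary's own objective. Comparison with efficient trade does not give the right bound, since efficient trade can beat every posted price by a factor linear in $m$.

We obtain three results.

1. For every robust deficit-free mechanism there is a lottery over posted prices whose trade probability, at every pair of types, is smaller by a factor of at most $(2+o(1))\ln m/\ln\ln m$ (Theorem 2). No prior enters this statement.
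2. Over independent priors, the integrality gap equals $(2+o(1))\ln m/\ln\ln m$ for the surplus, the proceeds, the gains from trade and the traders' utility (Theorem 3).
3. For independent priors with full support and monotone hazard rates, the gap is $1$ for the proceeds and at most $11/2$ for the other objectives (Theorem 4).

Our lower bound is a two-sided, quantitative version of the construction of Babaioff et al. (2026). The chain of rapidly growing disjoint intervals, the small increases in trade probability that pay for deficits, and the use of steep priors all appear in their paper. The main work here is the matching upper bound. It uses a standard calculation from the analysis of Quicksort (Hoare 1962) and, for the surplus, the ironing technique of Myerson (1981). Other aspects of bilateral trade with discrete types are treated by Flesch et al. (2016) and Kargar et al. (2018).

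Section 2 states the design problem, and Sect. 3 describes its polytope. Section 4 proves the domination result and applies it to a planner unsure of the prior. Section 5 determines the integrality gap, and Sect. 6 treats monotone hazard rates.

## 2 Initial formulation

Let $T=\{1,\dots,m\}$ with $m\ge2$. The seller has valuation $i\in T$ with probability $f_i$. Independently, the buyer has valuation $j\in T$ with probability $h_j$. We put $F_i=\sum_{k\le i}f_k$ and $H_j=\sum_{k\ge j}h_k$. All intervals of types are intervals of integers, and $|I|$ is the number of elements of $I$. For a vector $\mu$ we write $\mu(I)=\sum_{t\in I}\mu_t$.

At reports $(i,j)$, a mechanism specifies the probability of trade $p_{ij}$, the expected payment $x_{ij}$ of the buyer, and the expected receipt $y_{ij}$ of the seller. For all $i,j,k\in T$ we require

$$y_{ij}-ip_{ij}\ \ge\ y_{kj}-ip_{kj},\tag{1}$$

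$$jp_{ij}-x_{ij}\ \ge\ jp_{ik}-x_{ik},\tag{2}$$

$$ip_{ij}\ \le\ y_{ij}\ \le\ x_{ij}\ \le\ jp_{ij}.\tag{3}$$

Constraints (1) and (2) express DIC. The outer inequalities of (3) express EIR, and the middle one excludes deficits. If the amounts $x_{ij}/p_{ij}$ and $y_{ij}/p_{ij}$ change hands only when trade occurs, then EIR and the absence of deficits hold for every outcome of the lottery.

We call the system (1)–(3) with $p_{ij}\in\{0,1\}$ problem **MT**, and the same system with $0\le p_{ij}\le1$ problem **MT-LP**. Problem **MT** is problem ITR1 of Pınar (2018), with the participation constraints written out and the auxiliary lottery variables eliminated. The *posted price* $t\in T$ trades at price $t$ exactly when $i\le t\le j$. It is feasible for **MT**.

The four objectives to be maximized are

$$\mathrm{SUR}=\mathbb E[x_{ij}-y_{ij}],\qquad \mathrm{PRO}=\mathbb E[x_{ij}],\qquad \mathrm{GFT}=\mathbb E[(j-i)p_{ij}],\qquad \mathrm{UTL}=\mathrm{GFT}-\mathrm{SUR}.$$

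These are the surplus, the proceeds, the gains from trade and the traders' utility. The first two are the objectives considered by Pınar (2018). The *integrality gap* of an objective is the least $c=c(m)$ such that, for all $f$ and $h$, its maximum over **MT-LP** is at most $c$ times its maximum over **MT**.

## 3 The transformed problem and its structure

Call $p$ *monotone* if it vanishes for $i>j$, is non-increasing in $i$, and is non-decreasing in $j$. For such $p$, with $p_{i0}=0$, define the threshold payments

$$x^p_{ij}=jp_{ij}-\sum_{k<j}p_{ik}=\sum_{k\le j}k\,(p_{ik}-p_{i,k-1}),\qquad y^p_{ij}=ip_{ij}+\sum_{k>i}p_{kj},\tag{4}$$

and put $r^p=x^p-y^p$. Let $P_m$ be the polytope of monotone $p$ with entries between 0 and 1 such that

$$r^p_{ij}=\sum_{k=i}^{j-1}\big(p_{ij}-p_{ik}-p_{k+1,j}\big)\ \ge\ 0\qquad\forall\, i<j.\tag{5}$$

The first part of the next proposition is standard. The second is known for continuous types; see Drexl and Kleiner (2015) and Di Gregorio et al. (2025).

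**Proposition 1**
1. *If $(p,x,y)$ is feasible for **MT-LP**, then $p\in P_m$, $x\le x^p$ and $y\ge y^p$. Conversely, $(p,x^p,y^p)$ is feasible for every $p\in P_m$.*
2. *A monotone binary $p$ belongs to $P_m$ if and only if some $t\in T$ satisfies $i\le t\le j$ whenever $p_{ij}=1$.*

*Proof* By (3), $p_{ij}=0$ for $i>j$. Adding the constraints (2) for the pairs $(j,k)$ and $(k,j)$ gives monotonicity in $j$. For fixed $i$, the utilities $u_j=jp_{ij}-x_{ij}$ satisfy $u_1\ge0$ and $u_{j+1}\ge u_j+p_{ij}$, whence $x\le x^p$. The seller is treated symmetrically. Thus $r^p\ge x-y\ge0$.

Conversely, under $x^p$ a buyer of type $j$ who reports $k$ loses $\sum_{l=k}^{j-1}(p_{il}-p_{ik})\ge0$ if $k<j$, and $\sum_{l=j}^{k-1}(p_{ik}-p_{il})\ge0$ if $k>j$. The seller is again symmetric, and (3) follows from (4) and (5).

For monotone binary $p$, both payments vanish where $p_{ij}=0$. Where $p_{ij}=1$,

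$$x^p_{ij}=\min\{k:p_{ik}=1\},\qquad y^p_{ij}=\max\{k:p_{kj}=1\}.\tag{6}$$

If $t$ is as in the statement, then $y^p_{ij}\le t\le x^p_{ij}$ at every trading pair, so $p\in P_m$. Conversely, if $p\in P_m$, every trading pair satisfies $i\le y^p_{1m}\le x^p_{1m}\le j$. □

For illustration, take $m=4$, $f_1=h_4=1/5$ and $f_3=h_2=4/5$. Write $a=p_{12}$ and $c=p_{34}$. Then $r^p_{12}\le a$, $r^p_{34}\le c$ and $r^p_{14}\le3-2(a+c)$. All three bounds are attained when $p_{13}=a$, $p_{24}=c$, $p_{14}=1$ and the remaining entries vanish. The best surplus for given $a$ and $c$ is therefore $(3+2(a+c))/25$, and (5) amounts to $a+c\le3/2$. The optimal value is $5/25$ for **MT**, $6/25$ for **MT-LP**, and $7/25$ if deficits are allowed. In particular, the no-deficit constraint, which is absent from the reformulation ITR2 in Pınar (2018), is not redundant.

We now write $p_I$ for $p_{ij}$ when $I=[i,j]$, and define the normalized slacks

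$$\delta_{\{i\}}=p_{ii},\qquad \delta_{[i,j]}=r^p_{ij}/(j-i)\quad(i<j),$$

with $r^p$ given by the formula in (5). For $J\subseteq I$ with $|J|=n$, let

$$G(I,J)=1,\qquad \frac1n,\qquad\text{or}\qquad\frac2{n(n+1)},$$

according as both, exactly one, or neither of the equalities $\min J=\min I$ and $\max J=\max I$ hold. Put $G(I,J)=0$ if $J\not\subseteq I$.

**Theorem 1** *Every vector $(p_I)$ satisfies*

$$p_I=\sum_{J\subseteq I}G(I,J)\,\delta_J.\tag{7}$$

*Consequently, the constraints (5), $p_{ii}\ge0$ and $p_T\le1$ define a simplex of dimension $m(m+1)/2$, whose vertices are $0$ and the vectors $G(\cdot,J)/G(T,J)$. The polytope $P_m$ consists of the monotone points of this simplex.*

*Proof* For $i<j$ the definition of $\delta$ reads

$$p_{ij}=\delta_{[i,j]}+\frac1{j-i}\sum_{k=i}^{j-1}(p_{ik}+p_{k+1,j}),$$

which is a recurrence of Quicksort type. Regard $I$ as a path, and cut its links one at a time in uniformly random order. The first cut is uniform. Given that cut, the order within each of the two pieces is again uniform. By induction, $p_I$ is the expected sum of $\delta_J$ over all pieces $J$ that ever appear, including $I$ itself.

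An interval $J$ with $n$ elements is joined to the rest of $I$ by $c\in\{0,1,2\}$ links. It appears exactly when these $c$ links are cut before its $n-1$ inner links. This has probability $1/\binom{n-1+c}{c}=G(I,J)$, which proves (7).

Hence $p\mapsto\delta$ is a linear bijection. It carries the stated constraints to $\delta\ge0$ and $\sum_JG(T,J)\delta_J\le1$, and the remaining assertions follow. □

The vertex with $J=\{t\}$ is the posted price $t$. The simplex of Pınar (2018) is thus the face on which all inequalities (5) are tight.

We extend each $p\in P_m$ to all finite intervals of $\mathbb Z$ by setting $p_I=p_{I\cap T}$, with $p_\emptyset=0$. The extension is monotone. It also satisfies (5), because a link of $I$ that is not a link of $T$ contributes zero to the sum. Hence (7) holds on every finite interval, with $\delta\ge0$.

## 4 Posted prices and the ambiguity averse planner

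In (7), a slack $\delta_J$ has the same coefficient for all intervals that contain $J$ in their interior, much as a posted price does. Its coefficient is larger only when $I$ and $J$ have an end in common. Monotonicity allows us to move the ends of $I$ outwards at random, which makes such coincidences unlikely. To obtain the sharp constant, we also randomize how the enlargement is divided between the two ends.

Fix $\gamma\ge0$ and $L>0$, and put $\rho=e^{L+4\gamma}$. For an integer $u\notin I=[i,j]$, let

$$\Lambda_u(I)=\left|\ln\frac{j-u}{i-u}\right|\ \le\ \sum_{t\in I}\frac1{|t-u|}.\tag{8}$$

Define $\kappa_u(I)=\min\{1,(\Lambda_u(I)-2\gamma)^+/L\}$ for $u\notin I$, and $\kappa_u(I)=1$ for $u\in I$.

**Lemma 1** *For every $p\in P_m$ there are non-negative vectors $\omega$ on $\mathbb Z$ and $\nu$ on $T$, with $\omega(\mathbb Z)\le1$ and $\nu(T)\le375\rho$, such that*

$$p_I\ \le\ \nu(I)+\sum_u\omega_u\,\kappa_u(I)\qquad\text{for all intervals }I\subseteq T.\tag{9}$$

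*Proof* We work on $T'=[1-m,2m]$. For an interval $J\subseteq T'$, write $n=|J|$, $u=\min J$ and $w_J=2\delta_J/(n(n+1))$. By (7), $\sum_Jw_J\le p_{T'}\le1$. Define

$$\omega_u=\sum_{J:\,\min J=u}w_J,\qquad \nu_t=125\rho\sum_Jw_J\,\frac{n}{(n+|t-u|)^2}.$$

Since $\sum_{d\in\mathbb Z}n/(n+|d|)^2\le3$, the total masses are as claimed.

Fix $I=[i,j]\subseteq T$ and let $N=|I|$. For real $\theta$ with $0\le\theta\le L$, put

$$A_1=\lceil Ne^{-2\gamma-\theta}\rceil,\qquad A_2=\lceil Ne^{-2\gamma-(L-\theta)}\rceil,\qquad I^\theta=[\,i-A_1+1,\ j+A_2-1\,].$$

Then $A_1,A_2\le N$ and $A_1A_2\ge N^2/\rho$. In particular, $A_1,A_2\ge N/\rho$ and $I^\theta\subseteq T'$.

Let $I'=[i-a_1,j+a_2]$, where $a_1$ and $a_2$ are independent and $a_k$ is uniform on $\{0,\dots,A_k-1\}$. If $J\subseteq I'$ shares $c$ of its two ends with $I'$, then $G(I',J)\delta_J\le n^cw_J$. The left ends coincide with probability at most $1/A_1$. Independently, the right ends coincide with probability at most $1/A_2$. Monotonicity and (7) therefore give

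$$p_I\ \le\ \mathbb E\,p_{I'}\ \le\ \sum_{J\subseteq I^\theta}w_J\Big(1+\frac n{A_1}\Big)\Big(1+\frac n{A_2}\Big).$$

For $J\subseteq I^\theta$ we have $n\le3N$, and $|t-u|\le2N$ for all $t\in I$. Hence

$$\Big(1+\frac n{A_1}\Big)\Big(1+\frac n{A_2}\Big)\le1+\frac{2\rho n}N+\frac{\rho n^2}{N^2}\le1+\frac{5\rho n}N\le1+125\rho\sum_{t\in I}\frac n{(n+|t-u|)^2}.$$

It follows that $p_I\le\nu(I)+\omega(I^\theta)$ for every $\theta$.

Finally, draw $\theta$ uniformly. An integer $u<i$ lies in $I^\theta$ only if $i-u<Ne^{-2\gamma-\theta}$. As $N\le j-u$, this forces $\theta<\Lambda_u(I)-2\gamma$. For $u>j$ the same holds with $L-\theta$ in place of $\theta$. Thus $\Pr(u\in I^\theta)\le\kappa_u(I)$ for all $u$, and (9) follows. □

**Theorem 2** *There are numbers $\Gamma_m=(2+o(1))\ln m/\ln\ln m$ with the following property. For every $p\in P_m$ there is a probability vector $\mu$ on $T$ such that*

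$$p_{ij}\ \le\ \Gamma_m\,\mu([i,j])\qquad\forall\, i\le j.$$

*Proof* Take $\omega$ and $\nu$ from Lemma 1, and define for $t\in T$

$$\eta_t=\frac1L\sum_{u\ne t}\frac{\omega_u}{|t-u|},\qquad \xi_t=\omega_t+\nu_t.\tag{10}$$

By (8) and (9), $p_I\le\eta(I)+\xi(I)$. Moreover, $\eta(T)\le2(1+\ln m)/L$ and $\xi(T)\le376\rho$.

For large $m$, put $\lambda=\ln\ln m$ and choose $\gamma=\ln\lambda$ and $L=\lambda-6\ln\lambda$. Then $\rho=(\ln m)/\lambda^2$, so

$$\eta(T)\le(2+o(1))\frac{\ln m}{\lambda},\qquad \xi(T)\le376\,\frac{\ln m}{\lambda^2},\qquad e^{-\gamma}=\frac1\lambda.\tag{11}$$

For the finitely many remaining $m$, take $\gamma=0$ and $L=1$. Normalizing $\eta+\xi$ gives $\mu$, the case $p=0$ being trivial. □

The lottery $\mu$ depends on the mechanism alone. Consider a planner who maximizes the worst-case value of GFT or UTL over an arbitrary set of joint distributions on $T\times T$, such as a mean-constrained set. At every pair of types, a posted price drawn from $\mu$ obtains at least $1/\Gamma_m$ of the gains of $p$, and it leaves all of them to the traders. The planner therefore loses at most a factor $\Gamma_m$ by using lotteries over posted prices.

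## 5 The integrality gap

**Theorem 3** *For each of the objectives* SUR, PRO, GFT *and* UTL, *the integrality gap over independent priors on $\{1,\dots,m\}$ is*

$$(2+o(1))\,\frac{\ln m}{\ln\ln m}\qquad(m\to\infty).$$

*Proof* We first prove the lower bound, which is common to all four objectives.

*The mechanism.* Let $m$ be large, and put

$$\alpha=\lceil\ln m\rceil,\qquad \beta=\lceil\ln\ln m\rceil,\qquad K=\alpha\beta,\qquad t_0=\lceil m/2\rceil,\qquad \varepsilon=\frac4{\alpha-2}.$$

Let $n$ be the largest integer with $K^n\le(m-1)/2$. Then $n=(1+o(1))\ln m/\ln\ln m$ and $n\varepsilon\to0$. For $l=1,\dots,n$ define

$$J_l=t_0+[K^{l-1}+1,\ \alpha K^{l-1}]\ \subseteq\ I_l=t_0+[K^{l-1}+1,\ K^l],$$

and let $J_{-l}$ and $I_{-l}$ be their mirror images about $t_0$. The $2n$ intervals $I_l$ are disjoint subsets of $T$.

Let $q^l_I=1$ if $J_l\subseteq I$ and $q^l_I=0$ otherwise. Put $q=\max_lq^l$ and

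$$p=(1-2n\varepsilon)\,q+\varepsilon\sum_lq^l.$$

This rule is monotone, with entries between 0 and 1. Constraint (5) is trivial if $I$ contains no $J_l$. Otherwise, choose $J_l\subseteq I$ with $|l|$ largest, and put $d=K^{|l|-1}$. By (6), $x^q_I$ is the right end of some $J_a\subseteq I$, so $x^q_I\ge t_0-2d$. Similarly, $y^q_I\le t_0+2d$. Hence $r^q_I\ge-4d$.

On the other hand, each $q^a$ has non-negative surplus at $I$, and $q^l$ has surplus $\alpha d-d-1\ge(\alpha-2)d$. By linearity, $r^p_I\ge-4d+\varepsilon(\alpha-2)d=0$. Thus $p\in P_m$.

At both $J_l$ and $I_l$, the mechanism $(p,x^p,y^p)$ trades with probability $1-(2n-1)\varepsilon=1-o(1)$. When it trades, the buyer pays $\max J_l$ and the seller receives $\min J_l$. At $J_l$ the intermediary therefore keeps all the gains. At $I_l$ the traders keep at least a fraction $1-1/\beta$ of them.

*The priors.* Use the intervals $I_l$ for UTL and the intervals $J_l$ for the other objectives. List them from left to right as $[s_a,b_a]$, $a=1,\dots,2n$. Put $v_a=b_a$ for PRO and $v_a=b_a-s_a$ otherwise.

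At $(s_a,b_a)$ our mechanism earns $(1-o(1))v_a$, uniformly in $a$. By (3), any feasible mechanism earns there at most $v_a$ times its trade probability. By Proposition 1, a solution of **MT** trades at no more than one of these pairs.

Give seller type $s_a$ weight $\tau^{-a}$ and buyer type $b_a$ weight $\tau^a/v_a$, where $\tau>0$. Normalizing the weights does not affect ratios. The pair $(s_a,b_{a'})$ has weight $\tau^{a'-a}/v_{a'}$. It contributes nothing if $a'<a$, since then $b_{a'}<s_a$. If $a'>a$, its weight tends to zero with $\tau$, while every objective takes values between $0$ and $m$. For fixed $m$, the value of **MT** is thus at most $1+O(\tau)$, and that of **MT-LP** is at least $(1-o(1))2n$. Letting $\tau\to0$ proves the lower bound.

*Upper bound for* GFT *and* UTL. This follows from Theorem 2, because $\mathrm{UTL}\le\mathrm{GFT}$ with equality for posted prices.

*Upper bound for* PRO. By (4),

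$$\sum_jh_jx^p_{ij}=\sum_{k\in T}(p_{ik}-p_{i,k-1})\,kH_k.\tag{12}$$

Let $Q_k=\max_{l\ge k}lH_l$, with $Q_{m+1}=0$. Replace $kH_k$ by $Q_k$ in (12) and sum by parts. Since $Q$ is non-increasing, Theorem 2 gives

$$\mathrm{PRO}\le\sum_{i,j}f_i(Q_j-Q_{j+1})p_{ij}\le\Gamma_m\sum_t\mu_tF_tQ_t.$$

For some $l\ge t$ we have $F_tQ_t\le lF_lH_l$, and the right side is the value of the posted price $l$.

*Upper bound for* SUR. Both optimal values are continuous in $(f,h)$, so we may assume that $f$ and $h$ are positive. Let $Z$ be the optimal surplus in **MT**.

Take the upper concave envelope of the points $(H_k,kH_k)$, $k=1,\dots,m+1$. Two consecutive vertices, with indices $j<j'$, determine a *buyer block* $B=[j,j'-1]$ and a slope $\phi_B$. The blocks partition $T$, and $\phi_B$ increases as $B$ moves to the right. For some constant $c_B$,

$$(k-\phi_B)H_k\le c_B\quad(1\le k\le m+1),\qquad\text{with equality for }k=j,j'.\tag{13}$$

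Taking $k=m+1$ gives $c_B\ge0$, so $\phi_B\le\min B$.

Write $\phi_k=\phi_B$ for $k\in B$. The height of the envelope at $H_k$ is $\sum_{l\ge k}h_l\phi_l$. Hence (12) is at most $\sum_kh_k\phi_kp_{ik}$, with equality if $p_{ik}$ is constant in $k$ on each block.

The reflection $t\mapsto m+1-t$ exchanges the roles of the traders. It yields *seller blocks* $S$ with increasing slopes $\psi_S\ge\max S$, and the corresponding lower bound on the seller's receipts. Consequently,

$$\mathrm{SUR}\le\sum_{S,B}W_{SB}\,\bar p_{SB},\qquad W_{SB}=f(S)\,h(B)\,(\phi_B-\psi_S)^+.\tag{14}$$

Here $\bar p_{SB}=\mathbb E\,p_{sb}$, where $s$ and $b$ are drawn from the priors conditioned on $S$ and $B$.

Call $(S,B)$ *active* if $W_{SB}>0$. For an active pair, $\max S\le\psi_S<\phi_B\le\min B$. Define its *core* $I_{SB}=[\max S,\min B]$ and its *hull* $\hat I_{SB}=[\min S,\max B]$. For every $t\in T$, the following sums over active pairs satisfy

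$$\sum_{(S,B):\,t\in I_{SB}}W_{SB}\le Z,\qquad \sum_{(S,B):\,t\in\hat I_{SB}}W_{SB}\le3Z.\tag{15}$$

To see the first inequality, trade exactly on the active pairs whose core contains $t$. This rule is binary, monotone and constant on blocks. It is feasible by Proposition 1, and its surplus equals the first sum. For the second inequality, suppose a hull contains $t$. Then the corresponding core contains $t$, or the right end of the seller block containing $t$, or the left end of the buyer block containing $t$. Apply the first inequality at these three points.

Applying Theorem 2 to the hulls would lose the factor 3 in (15). We avoid this loss by showing that every active pair satisfies

$$\bar p_{SB}\ \le\ \eta(I_{SB})+e^{-\gamma}\eta(\hat I_{SB})+\xi(\hat I_{SB}),\tag{16}$$

with $\eta$ and $\xi$ as in (10).

Write $i=\max S$ and $B=[j,j'-1]$, and fix $u\notin\hat I_{SB}$. If $k\in B$ and $k>j$, then (13) gives $c_B>0$ and

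$$\Pr(b\ge k)=\frac{H_k-H_{j'}}{H_j-H_{j'}}\le\frac{(k-\phi_B)^{-1}-(j'-\phi_B)^{-1}}{(j-\phi_B)^{-1}-(j'-\phi_B)^{-1}}=\frac{j'-k}{j'-j}\cdot\frac{j-\phi_B}{k-\phi_B}.$$

Both factors are at most one. If $u$ lies to the left of the hull, then $u<\phi_B$, and the second factor is at most $(j-u)/(k-u)$. If $u$ lies to the right, then $u\ge j'$, and the first factor is at most $(u-k)/(u-j)$. In either case, $\Pr(b\ge k)\le e^{-\Lambda_u([j,k])}$.

Since $\Lambda_u([j,k])$ increases with $k$, we obtain $\Pr(\Lambda_u([j,b])>\gamma)\le e^{-\gamma}$. Therefore

$$\mathbb E\big(\Lambda_u([j,b])-\gamma\big)^+\le e^{-\gamma}\Lambda_u(B).$$

By reflection, the same bound holds with $[s,i]$ and $S$ in place of $[j,b]$ and $B$. Now $\Lambda_u([s,b])=\Lambda_u([s,i])+\Lambda_u(I_{SB})+\Lambda_u([j,b])$, so

$$\mathbb E\big(\Lambda_u([s,b])-2\gamma\big)^+\le\Lambda_u(I_{SB})+e^{-\gamma}\Lambda_u(\hat I_{SB}).$$

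Take expectations in (9) with $I=[s,b]$. Use $\kappa_u\le1$ for $u$ in the hull, and use the last inequality together with (8) for $u$ outside it. This proves (16).

Combining (14), (15) and (16) gives

$$\mathrm{SUR}\le\big[(1+3e^{-\gamma})\,\eta(T)+3\,\xi(T)\big]\,Z.$$

By (11), the bracket is at most $(2+o(1))\ln m/\ln\ln m$. □

We remark that the conclusions for GFT and UTL persist when reports are real numbers, as in Babaioff et al. (2026), and the priors are supported on $T$. A robust deficit-free mechanism with real reports restricts to a solution of **MT-LP**. Conversely, $(p,x^p,y^p)$ extends to real reports by rounding the seller's report up and the buyer's report down. For such priors, Theorem 3 therefore gives the exact asymptotic size of the largest advantage over posted prices.

## 6 Monotone hazard rates

The priors in the lower bound are very irregular. We now assume that $f$ and $h$ are positive on $T$, that $f_i/F_i$ is non-increasing, and that $h_j/H_j$ is non-decreasing. The last two conditions are the usual monotone hazard rate conditions. They say that $F$ and $H$ are log-concave on $T$.

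The next lemma sums (5) along diagonals. Babaioff et al. (2026) use a related averaging argument to separate deficit-free mechanisms from efficient trade.

**Lemma 2** *Let $p\in P_m$ be extended to $\mathbb Z$, and let $g_0\ge g_1\ge\cdots$ tend to zero. Then*

$$\sum_{i,j\in\mathbb Z,\ i\le j}g_{j-i}\,p_{ij}\ \le\ \sum_{\ell\ge0}(\ell+1)\,g_\ell.$$

*Proof* Put $a_\ell=\sum_ip_{i,i+\ell}$ and $\sigma_\ell=a_0+\dots+a_\ell$. Summing (5) over the pairs with $j-i=\ell$ gives $\ell a_\ell\ge2\sigma_{\ell-1}$. Hence $\sigma_\ell/\binom{\ell+2}2$ is non-decreasing. Its limit is at most one, because $a_\ell\le\ell+m$. Thus $\sigma_\ell\le\binom{\ell+2}2=\sum_{k=0}^{\ell}(k+1)$. Multiply by $g_\ell-g_{\ell+1}\ge0$ and sum over $\ell$. □

**Theorem 4** *Let the priors be independent, with full support on $T$ and monotone hazard rates.*
1. *A posted price maximizes* PRO *over **MT-LP**.*
2. *Every solution of **MT-LP** satisfies $\mathrm{GFT}\le\frac{11}2\Pi$, where $\Pi=\max_{i<j}(j-i)F_iH_j$. Consequently, for each of* SUR, GFT *and* UTL, *the value of **MT-LP** is at most $11/2$ times that of **MT**.*

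*Proof* Let $R_j=jH_j$ in part 1 and $R_j=H_j$ in part 2, with $R_{m+1}=0$. In both cases $R$ is positive and log-concave on $T$. Define

$$\varphi(\ell)=\max\{F_iR_j:\ i,j\in T,\ j-i=\ell\}\qquad(|\ell|<m),$$

and $\varphi(\ell)=0$ otherwise. The sequence $\varphi$ is log-concave, since the max-plus convolution of two concave sequences is concave.

Suppose that $\varphi(\ell)\le Cz^\ell$ for all $\ell$, where $0<z<1$. Then $C_1=\max_iF_iz^i$ and $C_2=\max_jR_jz^{-j}$ satisfy $C_1C_2\le C$. For any sequence $0=c_0\le c_1\le\cdots$,

$$\sum_{j\in T}(R_j-R_{j+1})c_j=\sum_{j\in T}R_j(c_j-c_{j-1})\le C_2\sum_{j\ge1}z^j(c_j-c_{j-1})=C_2(1-z)\sum_{j\ge1}z^jc_j.$$

Let $q_{ij}$ be either $p_{ij}$ or $(j-i)p_{ij}$; both arrays are non-negative and monotone. Apply the last inequality in $j$, and then its mirror image in $i$, which uses $F_i\le C_1z^{-i}$. This gives

$$\sum_{i,j\in T}f_i(R_j-R_{j+1})\,q_{ij}\ \le\ C(1-z)^2\sum_{i,j\in\mathbb Z}z^{j-i}q_{ij}.\tag{17}$$

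For part 1, take $C=\varphi(0)$ and $z=\varphi(1)/\varphi(0)$. Log-concavity gives $\varphi(\ell)\le Cz^\ell$, and $z<1$ because $F_iR_{i+1}<F_{i+1}R_{i+1}$. By (12), PRO is at most the left side of (17) with $q=p$. Lemma 2 with $g_\ell=z^\ell$ then yields $\mathrm{PRO}\le\varphi(0)=\max_t tF_tH_t$. A posted price attains this value.

For part 2, let $k\ge1$ maximize $\ell\varphi(\ell)$, so that $\Pi=k\varphi(k)$. Put

$$z=\min\Big\{\frac{\varphi(k)}{\varphi(k-1)},\ \frac k{k+1}\Big\}>0.$$

The choice of $k$ and log-concavity give

$$\frac{k-1}k\le z\le\frac k{k+1},\qquad \frac{\varphi(k+1)}{\varphi(k)}\le z\le\frac{\varphi(k)}{\varphi(k-1)}.$$

By the second pair of inequalities, we may take $C=\varphi(k)z^{-k}$. By the first, $\ell z^\ell$ is non-decreasing up to $\ell=k$ and non-increasing afterwards. It is therefore bounded by the non-increasing sequence $g_\ell$ that equals $kz^k$ for $\ell<k$ and $\ell z^\ell$ for $\ell\ge k$.

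Now apply (17) with $q_{ij}=(j-i)p_{ij}$, followed by Lemma 2:

$$\begin{aligned}\frac{\mathrm{GFT}}{\Pi}&\le(1-z)^2\Big[\frac{k(k+1)}2+\frac1k\sum_{d\ge0}(k+d)(k+d+1)z^d\Big]\\&=\frac{k(k+1)(1-z)^2}2+(k+1)(1-z)+\frac{2(k+1)z}k+\frac{2z^2}{k(1-z)}.\end{aligned}$$

The last expression is convex in $z$. It equals $\frac{11}2-\frac5{2k}$ at $z=\frac{k-1}k$ and $\frac{11}2-\frac5{2(k+1)}$ at $z=\frac k{k+1}$. Hence $\mathrm{GFT}\le\frac{11}2\Pi$.

Finally, let $(i,j)$ attain $\Pi$. Offering $i$ to the seller and asking $j$ of the buyer is a solution of **MT** with surplus $\Pi$. The posted price $i$ has $\mathrm{GFT}=\mathrm{UTL}\ge\Pi$. Since SUR and UTL never exceed GFT, the proof is complete. □

## 7 Concluding remarks

Relaxing exact budget balance to the absence of deficits turns the simplex of posted prices into the monotone part of a larger simplex, whose vertices are given by Quicksort probabilities. This polytope has fractional vertices. Over independent priors, they improve on deterministic mechanisms by a worst-case factor of $(2+o(1))\ln m/\ln\ln m$, whether the designer acts for the intermediary or for the traders. With full support and monotone hazard rates, the factor is bounded by a constant.

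The asymptotic estimate converges slowly, since the proofs give a relative error of order $\ln\ln\ln m/\ln\ln m$. We do not claim that $11/2$ is the best constant in Theorem 4. The upper bounds of Theorem 3 for GFT and UTL also hold for correlated priors, by Theorem 2. Those for SUR and PRO use independence, and we leave their correlated versions open.
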